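# The Gaussian Finite Sample Problem for Time-Varying Rules with Any Number of States

Claude

*Autonomous unpublished manuscript*

Cover, Freedman, and Hellman found the asymptotic error of the best two-state time-invariant test, with symmetric start, between two shifted Gaussian distributions. This paper solves the corresponding problem for time-varying rules with any fixed number of states. For two states, the minimal error after $N$ samples is found to within a factor $1+o(1)$, for arbitrary priors. For each larger memory, the logarithm of the minimal error is found to within a factor $1+o(1)$. With three states the error is doubly exponentially small in $(\ln N)^{1/2}$. With four or more, its logarithm is $-N^{1/2}$ times an explicit factor that tends slowly to zero.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_N$ are independent, with common law given by one of the hypotheses

$$H_0:\ P_0=\mathcal N(\Delta/2,1),\qquad H_1:\ P_1=\mathcal N(-\Delta/2,1). \tag{1}$$

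The shift $\Delta>0$ and the priors $\pi_0,\pi_1>0$ are fixed. An $m$-state time-varying rule updates its memory by

$$T_n=f(T_{n-1},X_n,n)\in\{1,\dots,m\}, \tag{2}$$

possibly with randomization, and bases its decision on $T_N$. Write $P^*_{tv}(m,N)$ for the infimum of the error probability over such rules. Write $P^*(m,N)$ for the infimum when $f$ does not depend on $n$, and $P_s^*(2,N)$ when, in addition, $m=2$ and $T_0$ is uniform.

Put $K=(2\ln N)^{1/2}$. Theorem 9 of Cover, Freedman, and Hellman (1976) states that, for equal priors,

$$P_s^*(2,N)\sim \exp(-\Delta K-\Delta^2/2), \tag{3}$$

where $\sim$ means that the ratio tends to one. We remove the restrictions on the priors, the initial state, the dependence on time, and the number of states. Let $\ell_j$ denote the $j$-fold iterated logarithm, and let $z(h)$ be the positive solution of

$$z\exp(\Delta z+\Delta^2/2)=\Delta h. \tag{4}$$

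We prove that, as $N\to\infty$,

$$P^*_{tv}(2,N)\sim\min(\pi_0,\pi_1)\Big(2+\Big|\ln\frac{\pi_0}{\pi_1}\Big|\Big)\exp(-\Delta K-\Delta^2/2), \tag{5}$$

$$-\ln P^*_{tv}(3,N)\sim \frac K\Delta\exp(\Delta K-1-3\Delta^2/2), \tag{6}$$

and, for each fixed $m\ge4$,

$$-\ln P^*_{tv}(m,N)\sim\frac{(\Delta N)^{1/2}}{(2\pi)^{1/4}\,z}\exp\Big(-\frac{z^2}4-\frac z{2\Delta}\Big),\qquad z=z\big(\ell_{m-3}(\sqrt N)\big). \tag{7}$$

The right side of (7) is $\sqrt N\exp[-(1+o(1))\ell_{m-2}(N)^2/4\Delta^2]$. Thus each further state inserts one more logarithm in the factor lost from $\sqrt N$.

Section 3 replaces rules by programs that run backward in time. Section 4 proves (5), and Section 5 constructs the rules that attain (6) and (7). Sections 6 and 7 prove the converse bounds by induction on the size of the memory. The two halves are combined in Section 8.

## 2. HISTORY

Cover (1969) showed that time-varying rules can drive the error to zero with two states if the log likelihood ratio is unbounded in both directions, and with four states in general. Koplowitz (1975) reduced four to three. Hellman and Cover (1970) determined the best limiting error of time-invariant rules. Berg, Ordentlich, and Shayevitz (2024) survey the later work.

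For finite samples, Muise and Boorstyn (1972) and Cover, Freedman, and Hellman (1976) showed that optimal time-varying rules have likelihood ratio form. The latter authors proved (3), conjectured that $P^*(2,N)\sim P_s^*(2,N)$, and argued informally that time variation gains little with two states. Section 4 confirms both assertions for equal priors.

A rule (2) is also a tandem network with $m$-valued messages. Papastavrou and Athans (1992) studied when the error of a long tandem tends to zero. For binary messages, Tay, Tsitsiklis, and Win (2008) proved that the decay is subexponential. They obtained the lower bound $\Omega(\exp(-cN^d))$ for every $d>1/2$ when the divergences are finite, and $\Omega(\exp(-c(\ln N)^d))$ for every $d>1$ under a further condition. Tarighati and Jaldén (2014) gave a numerical design method for larger alphabets. I know of no published determination of the Gaussian rate for any $m\ge3$.

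Our constructions use the alternating AND–OR amplification of Moore and Shannon (1956) and Valiant (1984). A cost quadratic in the logarithm of the error appears already in Moore and Shannon, and in Boppana (1985). The evaluation of such formulas in small memory, and converse bounds by induction on width, are familiar from the coin problem (Brody and Verbin, 2010; Steinberger, 2013), where the bias rather than the error tends to zero. The time reversal in Lemma 1 is a form of the duality of Siegmund (1976).

## 3. RULES AND PROGRAMS

We attach an independent uniform variable to each observation. This permits randomization and leaves the likelihood ratio $e^{\Delta x}$ unchanged. For an event $A$ concerning one observation, the Schwarz inequality gives

$$P_0(A)^2\le e^{\Delta^2}P_1(A),\qquad P_1(A)^2\le e^{\Delta^2}P_0(A). \tag{8}$$

**DEFINITION.** A *program of length $n$* has two terminals, $H_0$ and $H_1$, and nodes arranged in layers $n,n-1,\dots,1$. Layer $n$ consists of the root, and layer $0$ is empty. A node of layer $i$ reads a new observation and, as a function of it, moves to a terminal or to a node of layer $i-1$.

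The program has *width $k$* if each of the inner layers $1,\dots,n-1$ has at most $k$ nodes. An inner layer with exactly $k$ nodes is *full*, and $F$ denotes the number of full layers.

For a node or terminal $w$, put

$$a(w)=P_0(\text{reach }H_1\text{ from }w),\qquad b(w)=P_1(\text{reach }H_0\text{ from }w),$$

and let $u(w)=-\ln a(w)$ and $v(w)=-\ln b(w)$. The values $a,b,u,v$ of a program are those of its root. Since the two laws are equivalent, $v>0$ implies $u<\infty$. Reflecting the observations and exchanging the terminals interchanges $u$ and $v$. We call this *mirroring*.

**LEMMA 1.** *For every $m$-state rule on $N$ observations, there is a program of length $N$ and width $m-1$ whose error probability is no larger.*

*Proof.* By fixing its random choices, we may take the rule to be deterministic. Order the values of $T_n$ by likelihood ratio, and let $D_{n,j}$ be the test that decides $H_0$ on the $j$ highest values. The tests $D_{n,0}$ and $D_{n,m}$ correspond to terminals. For $0<j<m$, we construct inductively a node of layer $n$ whose two errors are at most those of $D_{n,j}$.

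Given $X_n=x$, the test $D_{n,j}$ is a test based on $T_{n-1}$. If $n=1$, it is constant, and the node moves to the corresponding terminal. If $n>1$, the Neyman–Pearson lemma gives a mixture of two of the tests $D_{n-1,i}$ that is at least as good under each hypothesis. On reading $x$, the node moves according to this mixture. Averaging over $x$ completes the induction.

The Bayes decision based on $T_N$ is one of the $D_{N,j}$, and it supplies the root. Q.E.D.

**LEMMA 2.** *Let $U,V\ge0$ and $s<t$. Call a node inside if it has $u>U$ and $v>V$, and suppose that layer $s$ has no inside node. Then each node $w$ of layer $t$ is the root of a program of length $t-s$ with*

$$u\ge u(w)-U,\qquad v\ge v(w)-V,$$

*whose inner layers consist of the inside nodes of layers $s+1,\dots,t-1$.*

*Proof.* Run from $w$ until the first move to a terminal or to a node that is not inside. Decide $H_1$ if the point reached has $u\le U$. Otherwise it has $v\le V$, and we decide $H_0$. If the resulting errors are $a'$ and $b'$, then $a(w)\ge a'e^{-U}$ and $b(w)\ge b'e^{-V}$. Q.E.D.

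A pair $\alpha,\beta\ge0$ is called a *$k$-rate at height $h>0$* if $u\le\alpha F+\beta n$ for every program of width $k$ with $v\ge h$. The next lemma extends such a bound to programs that are narrow only within a strip of values of $v$.

**LEMMA 3.** *Let $(\alpha,\beta_k)$ be a $k$-rate at height $h_k$, and let $(0,\beta_j)$ be a $j$-rate at height $h_j$ for $0\le j<k$. Put $y=\sum_{j=0}^k h_j$ and $\beta=\sum_{j=0}^k\beta_j$. In an arbitrary program, let $U,V\ge0$ and $s<t$, and suppose that*

(i) *layer $s$ has no node with $u>U$ and $v>V$;*

(ii) *each layer strictly between $s$ and $t$ has at most $k$ nodes with $V<v\le V+y$.*

*Let $F'$ count the layers strictly between $s$ and $t$ that have $k$ nodes with $u>U$ and $V<v\le V+y$. Then every node $w$ of layer $t$ with $v(w)>V+y$ satisfies*

$$u(w)\le U+\alpha F'+\beta(t-s).$$

*Proof.* We use induction on $k$. Define $F_i$ like $F'$, with $i$ in place of $t$, and put $U_i=U+\alpha F_i+\beta(i-s)$. By a second induction, on $i$, we show that every node $w$ of layer $i$ with $v(w)>V+h_k$ has $u(w)\le U_i$. For $i=s$, this follows from (i).

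Call a layer *clear* if it is layer $s$ or has no node with $V<v\le V+h_k$. Given $s<i\le t$, let $j$ be the largest clear index less than $i$. Layer $j$ has no node with $u>U_j$ and $v>V$. Put

$$U'=U_j+(\beta-\beta_k)(i-j).$$

The layers strictly between $j$ and $i$ are not clear, and there are none if $k=0$. Each therefore has at most $k-1$ nodes with $V+h_k<v\le V+y$. The lemma for $k-1$, with $\alpha=0$, shows that their nodes with $v>V+y$ have $u\le U'$.

Now apply Lemma 2 between layers $j$ and $i$, with $(U',V)$. All inside nodes of the intervening layers lie in the strip of (ii). We obtain a program of width $k$ and length $i-j$, with $v\ge h_k$ and at most $F_i-F_j$ full layers. Hence

$$u(w)\le U'+\alpha(F_i-F_j)+\beta_k(i-j)=U_i.\qquad\text{Q.E.D.}$$

## 4. TWO-STATE RULES

**THEOREM 1.** *Relation (5) holds. For equal priors,*

$$P_{tv}^*(2,N)\sim P^*(2,N)\sim P_s^*(2,N).$$

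*Proof.* Assume $\pi_0\ge\pi_1$, and put $\epsilon=\exp(-\Delta K-\Delta^2/2)$.

Choose $\theta$ so that $p=P_0(X>\theta)=K^2/N$. Then $\theta=K+\Delta/2+o(1)$, and $p'=P_1(X>\theta)\sim\epsilon p$. Let the memory hold a current decision. Set it to $H_0$ whenever $X_n>\theta$. Set it to $H_1$ whenever $X_n<-\theta$, except during the last $n_1=\lfloor p^{-1}\ln(\pi_0/\pi_1)\rfloor$ steps.

At time $N-n_1$, whatever the initial state, each conditional error is at most

$$p'/p+(1-p)^{N-n_1}\sim\epsilon.$$

The remaining steps multiply the error under $H_0$ by $(1-p)^{n_1}\to\pi_1/\pi_0$. They add at most $n_1p'$ to the error under $H_1$. This gives the upper bound in (5). For equal priors the rule is time-invariant, so the second assertion will follow from the first.

For the lower bound, take a program of width one and length $N$ with error $P_e=O(\epsilon)$. Let $x_j$ and $y_j$ be the probabilities that it is still running after $j$ steps under $H_0$ and $H_1$, multiplied by $\pi_0$ and $\pi_1$, respectively. Fix $0<\delta<\pi_1$, and let $J$ be the first index with $\min(x_J,y_J)<\delta$.

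For $j\le J$, let $\alpha_j,\alpha_j'$ be the conditional probabilities under $H_0$ of a correct and a wrong decision at step $j$. Define $\beta_j,\beta_j'$ likewise under $H_1$. Then

$$P_e\ge\sum_{j\le J}(x_{j-1}\alpha'_j+y_{j-1}\beta'_j).$$

Thus $\sum_{j\le J}(\alpha_j'+\beta_j')=o(1)$, and by (8), $\alpha_j$ and $\beta_j$ tend to zero uniformly.

The likelihood ratio exceeds $1/\epsilon$ only on $\{X>K+\Delta/2\}$, which has $P_0$-probability $o(1/N)$. Therefore $\beta_j'\ge\epsilon(\alpha_j-o(1/N))$, and symmetrically $\alpha_j'\ge\epsilon(\beta_j-o(1/N))$. It follows that

$$P_e/\epsilon\ge\sum_{j\le J}(y_{j-1}\alpha_j+x_{j-1}\beta_j)-o(1).$$

The function $W(x,y)=\min(x,y)(2+|\ln(x/y)|)$ is increasing in each variable, with $x\,\partial_xW\le y$ and $y\,\partial_yW\le x$. Consequently

$$\begin{aligned}W(x_{j-1},y_{j-1})-W(x_j,y_j)&\le y_{j-1}\ln\frac{x_{j-1}}{x_j}+x_{j-1}\ln\frac{y_{j-1}}{y_j}\\&=(1+o(1))\,[y_{j-1}(\alpha_j+\alpha_j')+x_{j-1}(\beta_j+\beta_j')].\end{aligned}$$

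Summing gives $P_e/\epsilon\ge W(\pi_0,\pi_1)-W(\delta,1)-o(1)$. Let $\delta\to0$ and apply Lemma 1. Q.E.D.

## 5. CONSTRUCTION OF RULES WITH MORE STATES

Define, for large $h$,

$$\begin{gathered}\sigma_0(h)=e^{-h/3},\qquad \sigma_1(h)=\frac{\exp(1-z/\Delta-z^2/2)}{z\sqrt{2\pi}}\quad\text{with } z=z(h),\\ \sigma_2(h)=\frac{\Delta\,\sigma_1(\ln h)}{e\,z(\ln h)},\qquad \sigma_k(h)=\sigma_{k-1}(\ln h)\quad\text{for }k\ge3.\end{gathered} \tag{9}$$

By (4), $z(h)\sim(\ln h)/\Delta$ and $dz/d\ln h\to1/\Delta$. Hence each $\sigma_k$ is eventually decreasing, and

$$\ln\sigma_k(h)\sim-\ell_k(h)^2/2\Delta^2\qquad(k\ge1), \tag{10}$$

$$\frac{d\ln\sigma_1}{d\ln h}\sim-\frac{z(h)}\Delta,\qquad \frac{d\ln\sigma_k}{d\ln h}=O\Big(\frac{\ln\ln h}{\ln h}\Big)\quad(k\ge2). \tag{11}$$

In particular, $\sigma_k(ch)\sim\sigma_k(h)$ for $k\ge2$ and fixed $c>0$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $q=-\ln\Phi$. With $z=z(h)$, the usual tail expansion gives, uniformly for $\zeta=z+d\ge z/2$,

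$$q(\zeta)=\frac{\varphi(\zeta)}\zeta\big(1+O(z^{-2})\big),\qquad h\,\frac{q(\zeta+\Delta)}{q(\zeta)}=\frac z\Delta\exp\Big(-\Delta d-\frac\Delta\zeta+O(z^{-2})\Big). \tag{12}$$

A *formula of depth $0$* is a threshold test on one observation. A formula of depth $k$ is an AND or an OR of formulas of depth $k-1$ on consecutive disjoint sets of observations. The value "true" means $H_0$, and $u,v$ are the negative logarithms of the two errors, as before.

A formula of depth $k\ge1$ can be evaluated by a rule with $k+1$ states. Indeed, the subformulas are evaluated in turn in the same states, and the last transition of each acts directly on its value. One further state records that the value of the top gate is already settled. At depth zero only an initial state is needed.

An AND of $r$ independent copies changes $(u,v)$ to at least $(u-\ln r,\,rv)$. An OR changes it to at least $(ru,\,v-\ln r)$.

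**LEMMA 4.** *Fix $k\ge1$. For large $h$, there are a number $g$ with $h^{-O(1)}\le g\le(\ln h)^2$ and a formula of depth $k$, with $u\ge g$ and $v\ge h$, that uses $(1+o(1))gh/\sigma_k(h)$ observations.*

*Proof.* For $k=1$, put $z=z(h)$ and take the AND of $n=\lceil h/q(z)\rceil$ tests $X>-z-\Delta/2$. Then $v\ge h$. By (12), the formula is true under $H_0$ with probability

$$g=e^{-nq(z+\Delta)}\sim e^{1-z/\Delta}.$$

Thus $u\ge g$ and $n\sim gh/\sigma_1(h)$.

To pass from $k$ to $k+1$, put $H=\ln h$ and $h'=(1+t)H+\sqrt H$, where $0<t\le H$ is chosen below. Mirror the formula of depth $k$ for $h'$, so that it has $u\ge h'$ and $v\ge g'$. The AND of $\lceil h/g'\rceil$ copies has $v\ge h$ and

$$u\ge h'-H-O(\ln H)\ge tH.$$

With $g=tH$, the number of observations is asymptotic to

$$\frac{hh'}{\sigma_k(h')}\sim gh\,\frac{1+t}{t\,\sigma_k(h')}.$$

If $k=1$, take $t=\Delta/z(H)$, so that $\sigma_1(h')\sim\sigma_1(H)/e$ by (11). If $k\ge2$, let $t\to\infty$ so slowly that $\sigma_k(h')\sim\sigma_k(H)$. In either case the count is asymptotic to $gh/\sigma_{k+1}(h)$. Q.E.D.

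**LEMMA 5.** *Fix $m\ge3$. As $E\to\infty$, an $m$-state rule can make both errors at most $e^{-E}$ with $(1+o(1))E^2/\sigma_{m-2}(E)$ observations.*

*Proof.* Apply Lemma 4 with $k=m-2$ and $h=E+\sqrt E$, and take the OR of $\lceil E/g\rceil$ copies. This formula has depth $m-1$, with $u\ge E$ and $v\ge h-O(\ln E)\ge E$. By (11), $\sigma_{m-2}(h)\sim\sigma_{m-2}(E)$. Q.E.D.

## 6. THE CONVERSE FOR WIDTH ONE

We next show that no program improves on Lemma 4.

**THEOREM 2.** *Fix $k\ge0$. As $h\to\infty$, every program of width $k$ and length $n$ with $v\ge h$ satisfies*

$$hu\le\sigma_k(h)\,(F+o(n)). \tag{13}$$

*Remark.* Here $o(n)$ means $n$ times a quantity that tends to zero with $1/h$, uniformly over programs. The same convention applies to the large parameters $y$ and $g$ below. Charging only the full layers in the main term is what yields the constant in (7).

For $k=0$, (8) gives $1-a\le e^{(\Delta^2-h)/2}$, so $hu=o(\sigma_0(h))$. We treat $k=1$ here and $k\ge2$ in Section 7.

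**LEMMA 6.** *Theorem 2 holds for $k=1$.*

*Proof.* Let $J$ be the first step after which the $P_1$-probability that the program is still running is at most $e^{-h+\sqrt h}$. Then $J\le\min(n,F+1)$.

At each step $j\le J$, the conditional probability of moving to $H_0$ is at most $e^{-\sqrt h}$ under $P_1$. By (8), it is at most $\xi=e^{(\Delta^2-\sqrt h)/2}$ under $P_0$. Let $C_j$ be the set of observations on which step $j$ does not move to $H_1$, and put

$$\lambda=-\sum_{j\le J}\ln P_0(C_j),\qquad t=h-\sqrt h-1.$$

If each of the first $J$ observations lies in its $C_j$, the program has reached $H_0$ or is still running. Hence

$$\prod_{j\le J}P_1(C_j)\le e^{-h}+e^{-h+\sqrt h}\le e^{-t}. \tag{14}$$

In particular, $\lambda>0$.

Let $p_j$ be the $P_0$-probability of reaching $H_1$ during steps $j,\dots,J$, given that step $j$ is taken, with $p_{J+1}=0$. Writing $c_j=P_0(C_j)$, we have

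$$p_j\ge 1-c_j+(c_j-\xi)p_{j+1}\ge(1-\xi)(1-c_j+c_jp_{j+1}).$$

Backward induction gives $a\ge(1-\xi)^J(1-e^{-\lambda})$. Therefore

$$u\le2\xi n+\omega(\lambda),\qquad \omega(\lambda)=-\ln(1-e^{-\lambda})\le e^{-\lambda}(1+1/\lambda). \tag{15}$$

Since $h\xi=o(\sigma_1(h))$, it remains to bound $\omega(\lambda)$. We may assume $\lambda<\infty$.

Define $G$ by $G(q(\zeta+\Delta))=q(\zeta)$ and $G(0)=0$. The Neyman–Pearson lemma gives $-\ln P_1(C)\le G(-\ln P_0(C))$ for every $C$.

The function $G$ is concave. To see this, note that $(\ln(\varphi/\Phi))''(\zeta)$ is minus the variance of a standard normal variable conditioned to lie below $\zeta$. Thus $-q'=\varphi/\Phi$ is log-concave. The slope $q'(\zeta)/q'(\zeta+\Delta)$ of $G$ therefore increases with $\zeta$, while its argument $q(\zeta+\Delta)$ decreases. Concavity also shows that $q(\zeta+\Delta)/q(\zeta)$ decreases with $\zeta$.

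Choose $\zeta$ so that $\lambda=Jq(\zeta+\Delta)$. By (14) and Jensen's inequality,

$$t\le Jq(\zeta),\qquad \lambda\ge\lambda_0:=t\,q(\zeta+\Delta)/q(\zeta). \tag{16}$$

Put $z=z(t)$. If $\zeta<z/2$, monotonicity and (12) give $\lambda_0\ge t^{1/3}$, so that $h\omega(\lambda)=o(\sigma_1(h))$.

Otherwise write $\zeta=z+d\ge z/2$. By (12) and $e^x\ge1+x$,

$$\lambda_0\ge z/\Delta-zd-z/\zeta-o(1).$$

Together with (9), (12), and (15), this gives, uniformly,

$$\ln\frac{q(\zeta)\,\omega(\lambda_0)}{\sigma_1(t)}\le-\frac{d^2}2+\ln\frac z\zeta+\frac z\zeta-1+\ln\Big(1+\frac{2\Delta e^{\Delta d}}z\Big)+o(1).$$

Since $z/\zeta\le2$, the right side is negative when $|d|$ exceeds a suitable constant. For smaller $|d|$, it is at most $o(1)$. Hence (16) gives

$$t\,\omega(\lambda)\le(1+o(1))\,\sigma_1(t)\,J.$$

In this case (16) also forces $J\to\infty$, so $J\le F+o(n)$. Finally, $t\sim h$, and $\sigma_1(t)\sim\sigma_1(h)$ by (11). Q.E.D.

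## 7. THE CONVERSE FOR LARGER WIDTHS

**LEMMA 7.** *Suppose that Theorem 2 holds for widths $0,\dots,k$. Under conditions (i) and (ii) of Lemma 3, every node $w$ of layer $t$ with $v(w)>V+y$ satisfies, as $y\to\infty$,*

$$y\,(u(w)-U)\le\sigma_k(y)\,(F'+o(t-s)).$$

*Proof.* For $k=0$, apply Lemma 3 with $h_0=y$. For $k\ge1$, put $\delta=\ell_k(y)^{-2}$, and take $h_k=(1-\delta)y$ and $h_j=\delta y/k$ for $j<k$. Theorem 2 supplies the rates

$$\alpha=\sigma_k(h_k)/h_k,\qquad\beta_k=o(\alpha),\qquad\beta_j=2\sigma_j(h_j)/h_j\quad(j<k).$$

By (11), $\alpha\sim\sigma_k(y)/y$. By (9) and (10), every $\beta_j$ is $o(\alpha)$. Lemma 3 now gives the result. Q.E.D.

The next lemma treats programs for which both errors are small.

**LEMMA 8.** *Suppose that Theorem 2 holds for widths $0,\dots,k$, where $k\ge1$. Let a program of width $k+1$ have $u\ge u_0\ge g$ and $v\ge v_0\ge g$, with $u_0,v_0$ finite. As $g\to\infty$:*

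(a) *for each fixed $0<\theta<1$,*

$$\theta(1-\theta)\,u_0v_0\le(1+o(1))\,\sigma_k((1-\theta)g)\,n;$$

(b) *if $k\ge2$, then $u_0v_0\le\sigma_k(g)\,(F+o(n))$.*

*Proof.* Let $s(x)$ be the largest index below $n$ of a layer having no node with $u>x$. Let $t(y)$ be the largest index below $n$ of a layer having no node with $v>y$. Both exist, since layer $0$ is empty, and both are nondecreasing.

Suppose that $0\le x<u_0$, $0\le y'<y<v_0$, and $s(x)\ge t(y)$. Each layer strictly between $s(x)$ and $n$ has a node with $v>y$, and so has at most $k$ nodes with $v\le y$. Lemma 7, applied to the root, gives

$$(y-y')(u_0-x)\le\sigma_k(y-y')\,(F'+o(n)) \tag{17}$$

as $y-y'\to\infty$. Every layer counted by $F'$ is full and has $k$ nodes in the rectangle $\{u>x,\ y'<v\le y\}$. If $t(y)>s(x)$, the mirrored inequality holds instead.

Part (a) follows on taking $x=(1-\theta)u_0$ and $y=(1-\theta)v_0$, with the strip starting at zero.

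For (b), fix an integer $M\ge2$, and put $x_i=iu_0/M$ and $y_j=jv_0/M$. Among the indices $1,\dots,M-1$, let $I(j)$ be the least $i$ with $s(x_i)\ge t(y_j)$, and let $J(i)$ be the least $j$ with $t(y_j)>s(x_i)$. Use the value $M$ when no such index exists. Each pair $(i,j)$ satisfies exactly one of $i\ge I(j)$ and $j\ge J(i)$. Hence

$$\sum_j(M-I(j))+\sum_i(M-J(i))=(M-1)^2. \tag{18}$$

Apply (17) and its mirror image to the rectangles

$$\{u>x_{I(j)},\ y_{j-1}<v\le y_j\},\qquad\{x_{i-1}<u\le x_i,\ v>y_{J(i)}\},$$

omitting those with $I(j)=M$ or $J(i)=M$. These rectangles are disjoint, since a point in one of each kind would give both $i>I(j)$ and $j>J(i)$. As $2k>k+1$, no layer has $k$ nodes in each of two rectangles. The counts $F'$ therefore sum to at most $F$.

Adding the inequalities and using (18), we obtain

$$(1-1/M)^2\,u_0v_0\le\sigma_k(g/M)\,(F+o(n)).$$

Since $\sigma_k(g/M)\sim\sigma_k(g)$, $F\le n$, and $M$ is arbitrary, (b) follows. Q.E.D.

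Lemma 8 does not cover programs with small $u$. We handle these by cutting them into pieces, each of which has either large $u$ or smaller width. Call a program *late* if it can move to $H_0$ only from layer $1$.

**LEMMA 9.** *Consider a late program of width $j\ge1$ and length $n$, with $p=1-a>0$. Let $0<\eta<1$, and let $\gamma\in(0,1]$ be an upper bound on the $P_0$-probability that it stops before its last observation. Put*

$$R=2+6(\gamma/\eta)\ln(e/p).$$

*There are late programs, called pieces, that read disjoint ranges of the observations and satisfy*

$$v\le R\ln j+\sum v(\text{piece}).$$

*They are of two types, with at most $R$ of each:*

(A) *width $j$ and $a\le\eta$, with inner layers taken from the given program;*

(B) *width $j-1$ and $1-a\ge p\gamma/2n$.*

*Proof.* Put $r(w)=1-a(w)$. In each layer $i$, choose a node with the largest value of $r$. Call it the *leader*, and denote its value by $A_i$. For this proof, regard $H_0$ as the leader and only node of layer $0$. Since the program is late,

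$$p=A_n\le A_{n-1}\le\dots\le A_0=1.$$

Group the layers into blocks according to the value of $\lfloor(2/\eta)\ln(A_i/p)\rfloor$.

We build a route from the root to $H_0$ in rounds. A round starts at the leader of a layer $i\ge1$. Let $i'$ be the least index in the block of $i$.

If $i'<i$, form the piece that starts at this leader and decides $H_0$ exactly when it arrives at a node of layer $i'$ with $r\ge A_{i'}/2$. Its error $a'$ under $H_0$ satisfies

$$e^{-\eta/2}A_{i'}\le A_i\le(1-a'/2)A_{i'}.$$

Thus $a'\le\eta$, and the piece is of type A. Under $P_1$, one of its accepting nodes $w$ is reached with probability at least $e^{-v(\text{piece})}/j$. Extend the route to $w$. If $i'=i$, let $w$ be the leader itself.

If $i'=0$, the route is complete. Otherwise, under $P_0$, the path from $w$ meets the leader of some lower layer with probability at least $r(w)\ge p/2$. So, for some $i''<i'$, the first such leader is that of layer $i''$ with probability at least $p/2n$. This event avoids one node in every intervening layer, and hence defines a piece of type B. Extend the route to the leader of layer $i''$, where the next round starts if $i''>0$.

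Different rounds start in different blocks. Their number is thus at most $1+(2/\eta)\ln(1/p)$, which is at most $R$ when $\gamma>1/2$.

When $\gamma\le1/2$, we shorten the route. Under $P_0$, each layer $i\ge1$ is reached with probability at least $1-\gamma$. It therefore contains a node with

$$r\le p/(1-\gamma)\le p(1+2\gamma).$$

Mark one such node in each layer. From a leader with $A_i>p(1+3\gamma)$, the $P_0$-probability of reaching $H_0$ without meeting a marked node is at least $p\gamma$. If a round would start at such a leader, use this event as a final piece of type B. All earlier rounds start with $A_i\le p(1+3\gamma)$, so there are at most $2+6\gamma/\eta\le R$ rounds in all.

In either case, multiplying the $P_1$-probabilities along the route gives the asserted bound on $v$. Q.E.D.

*Proof of Theorem 2.* Let $k\ge2$, and assume the theorem for smaller widths. Put $H=\ln h$.

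Suppose first that $u\ge2H$. Apply Lemma 8 with $k-1$ in place of $k$, and with $u_0=u$, $v_0=h$, and $g=2H$. If $k\ge3$, part (b) gives (13), because $\sigma_{k-1}(2H)\le\sigma_k(h)$. If $k=2$, part (a) with $\theta=1/4$ gives $hu=O(\sigma_1(3H/2))\,n$. By (9) and (11), this is $o(\sigma_2(h))\,n$.

Next suppose that $u<2H$ and that either $n\ge h^2$ or $u\le h^{-2}$. Then $hu/n\le2H/h=o(\sigma_k(h))$. We are left with

$$h^{-2}<u<2H,\qquad n<h^2. \tag{19}$$

We need estimates for both types of piece. Consider a late program of width $j$, where $1\le j\le k$, with $a\le e^{-y-1}$. Each inner layer has a node with $u>y$, and hence at most $j-1$ nodes with $0<u\le y$. A layer with $j-1$ such nodes is full. The mirror image of Lemma 7, with $s=U=V=0$, shows that this program satisfies

$$v\le\frac{\sigma_{j-1}(y)}y\,(F+o(n)) \tag{20}$$

as $y\to\infty$, where $v$, $F$, and $n$ are its own parameters.

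Put

$$\delta=\ell_k(h)^{-2},\qquad y_*=\delta H/k,\qquad\rho=2\max_{0\le j\le k-2}\sigma_j(y_*)/y_*.$$

We have $y_*\ge\sqrt H$, and $\ell_j(y_*)\sim\ell_{j+1}(h)$ for $j\ge1$. Hence (9) and (10) give

$$H\rho=o(\sigma_k(h)). \tag{21}$$

We claim that, for $0\le j<k$ and each fixed $C$, a late program of width $j$ and length $n\le h^2$ with $1-a\ge h^{-C}$ satisfies

$$v\le\rho n+O(H^{j+1}h^{j\delta/k}). \tag{22}$$

For $j=0$, the program has length one, and (22) follows from (8). For $j\ge1$, apply Lemma 9 with $\gamma=1$ and $\eta=e^{-y_*-1}$, so that $R=O(Hh^{\delta/k})$. By (20), a piece of type A contributes at most $\rho$ times its length. A piece of type B is covered by the claim for $j-1$, with $C+3$ in place of $C$. Summing proves (22).

Return to the program satisfying (19). Under $P_0$, it reaches $H_0$ with probability $1-e^{-u}\ge h^{-2}/2$. There is therefore a first step $n'$ at which the $P_0$-probability of moving to $H_0$ is at least $h^{-5}$.

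Form the late program of length $n'$ that decides $H_0$ exactly on this event. It has $v\ge h$ and at most $F$ full layers. Under $P_0$, it stops before its last observation with probability at most

$$e^{-u}+nh^{-5}\le2e^{-u}.$$

Apply Lemma 9 to it with

$$\gamma=\min(1,2e^{-u}),\qquad H'=(1-2\delta)H,\qquad y=H'+u,\qquad\eta=e^{-y-1}.$$

Then $R=O(Hh^{1-2\delta})$, and the pieces of type B have $1-a\ge h^{-10}$. Using (20) for type A and (22) for type B, we obtain

$$h\le\frac{\sigma_{k-1}(y)}y\,(F+o(n))+\rho n+O(H^{k+1}h^{1-\delta}).$$

The last term is $o(h)$. Multiply by $u<2H$ and use (21). To obtain (13), it now suffices to show that

$$u\,\sigma_{k-1}(y)/y\le(1+o(1))\,\sigma_k(h). \tag{23}$$

We have $u\le y$ and $H/2\le y\le3H$. For $k\ge3$, (23) follows at once from (11). For $k=2$, put $\tau=\ln(y/H')$, so that $\tau\ge u/y$. By (11), $\sigma_1(H')\sim\sigma_1(H)$, and

$$\frac{u\,\sigma_1(y)}y\le\sigma_1(H')\,\tau\exp\Big[-(1-o(1))\frac{\tau z(H)}\Delta\Big]\le(1+o(1))\frac{\Delta\,\sigma_1(H)}{e\,z(H)}.$$

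By (9), this is (23). Q.E.D.

## 8. ASYMPTOTIC BEHAVIOR OF $P^*_{tv}(m,N)$

**THEOREM 3.** *Relation (6) holds, and relation (7) holds for every fixed $m\ge4$.*

*Proof.* Put $E=-\ln P^*_{tv}(m,N)$ and $\Lambda(h)=h^2/\sigma_{m-2}(h)$. A time-varying rule may ignore observations, so Lemma 5 shows that $E\to\infty$. No rule achieves error $e^{-E-1}$, and $\Lambda(E+1)\sim\Lambda(E)$ by (11). Lemma 5 therefore gives

$$\Lambda(E)\ge(1-o(1))N. \tag{24}$$

Lemma 1, applied to a rule with error at most $2e^{-E}$, gives a program of width $m-1$ and length $N$ with $u,v\ge E-O(1)$.

Let $m\ge4$. Lemma 8(b) and (24) yield

$$E^2\sim N\sigma_{m-2}(E).$$

By (10), $\ln E=\ln\sqrt N+O((\ln\ln N)^2)$. Hence $\sigma_{m-2}(E)\sim\sigma_{m-2}(\sqrt N)$ by (11). Substitution from (9) gives (7).

Now let $m=3$. Lemma 8(a) gives $\Lambda((1-2\theta)E)=O(N)$ for each fixed $0<\theta<1/2$. By (4) and (9), with $z=z(h)$,

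$$\ln\Lambda(h)=z^2/2+(2\Delta+1/\Delta)z+O(\ln z),$$

so that $(2\ln\Lambda(h))^{1/2}=z+2\Delta+1/\Delta+o(1)$. Put $z_N=K-2\Delta-1/\Delta$. The two bounds on $\Lambda$ become

$$z(E)\ge z_N-o(1),\qquad z((1-2\theta)E)\le z_N+o(1).$$

Inverting by (4) and letting $\theta\to0$, we find

$$E\sim\frac{z_N}\Delta\exp(\Delta z_N+\Delta^2/2)\sim\frac K\Delta\exp(\Delta K-1-3\Delta^2/2).\qquad\text{Q.E.D.}$$

For example, in testing $\mathcal N(1,1)$ against $\mathcal N(-1,1)$ with equal priors,

$$P^*_{tv}(2,N)\sim e^{-2K-2},\qquad P^*_{tv}(3,N)=\exp\big[-(\tfrac12+o(1))Ke^{2K-7}\big].$$

## 9. SUMMARY

For equal priors, the two-state formula (3) remains exact over all time-varying rules. Unequal priors change it by the factor in (5). For every larger fixed memory, the logarithm of the minimal time-varying error has been determined, including its leading constant, and it is attained by deterministic AND–OR formulas of threshold tests.

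For $m\ge3$ the results concern the logarithm of the error, and they are not uniform in $m$. The conjecture of Cover, Freedman, and Hellman on time-invariant rules with three or more states is a separate question and is not addressed here.
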